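# Identification of Heterogeneous Preferences in the Life-Cycle Model from a Single Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one cross-section of consumption and cash on hand nonparametrically identifies the joint distribution of the discount factor, risk aversion and the elasticity of intertemporal substitution. The setting is the finite-horizon life-cycle model with Epstein–Zin preferences, no borrowing, a known constant interest rate and observed permanent income. Income shocks are lognormal, and the variance of log income peaks in the last working period, at least two periods ahead. Preferences may have any compactly supported distribution. Cash on hand must vary exogenously, either over an unbounded set or over an interval, however short, on which no type is constrained. Consumption may carry an independent additive error of unknown law with finite moments, and there may be finitely many latent beliefs about income risk. Three continuously distributed parameters are thus identified from two observed variables. The result includes the constant relative risk aversion (CRRA) case left open by Hoderlein, Nesheim and Simoni (2012). For that case we also prove identification under bounded shocks, when cash on hand varies at a sufficiently high level.

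**Keywords:** Life-Cycle Model, Heterogeneity, Nonparametric Identification, Random Coefficients, Divergent Series.

## 1 Introduction

**Motivation.** A household may save because it is patient, because it dislikes risk, or because it is willing to move consumption across time. Policies affect these motives differently, so one would like to know how they are distributed in the population. With CRRA utility, consumption away from the borrowing limit satisfies

$$C_s^{-\gamma}=\beta R\,\mathbb E_s\big[C_{s+1}^{-\gamma}\big], \tag{1.1}$$

and the object of interest is the joint distribution of $(\beta,\gamma)$.

This question motivated Hoderlein, Nesheim and Simoni (2012), henceforth HNS. They reduce identification in a general structural model to a completeness condition. In their consumption example, which has constant absolute risk aversion, the condition fails, because $\beta$ and $\gamma$ enter through one index. They suggest that the whole distribution might be identified under CRRA utility (their Section 3.2). They also conjecture that identification generally requires many observed variables relative to the number of parameters (their Remark 5).

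We prove the CRRA statement in the life-cycle model used in applied work (Carroll, 1997; Gourinchas and Parker, 2002). Our main result goes further. Epstein–Zin preferences add a third parameter, the elasticity of intertemporal substitution $\psi$, which is usually estimated from variation in interest rates. Theorem 1 shows that the joint distribution of $(\beta,\gamma,\psi)$ is identified with no such variation, no portfolio choice and one observation of consumption per household. The theorem requires lognormal income risk, compactly supported preferences, classical measurement error, and exogenous variation in cash on hand away from the borrowing limit (Assumptions 1–4). In particular, the dimension count is not a necessary condition in the model that motivated it.

The proof expands consumption in inverse powers of wealth. Because lognormal moments grow very fast, the series diverges, and nonlinear operations act almost linearly on its late coefficients. The three parameters then appear on different scales in the $n$th coefficient. The growth factor $(\beta R)^\psi$ determines a geometric factor, and $\gamma$ determines a power of $n$. Successive powers of $\psi$ first appear in successively smaller exponential corrections. We show that these scales can still be separated after averaging over the population.

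**Contributions relative to the Literature.** Distributions of intertemporal preferences have been estimated from panel data by Alan and Browning (2010) and Alan et al. (2018). Calvet et al. (2026) estimate the distribution of all three Epstein–Zin parameters from a panel of wealth and portfolio shares. We know of no earlier nonparametric identification theorem for this distribution, or for its CRRA special case, from a cross-section.

For linear random coefficient models, identification with limited regressor variation is studied by Masten (2018) and Gaillac and Gautier (2021). The latter show that one regressor can identify many coefficients if it enters through algebraically independent transformations. Fox and Gandhi (2011) allow nonlinear models but assume countably many types. Support theorems for analytic Radon transforms (Boman and Quinto, 1987; Mazzucchelli et al., 2023) allow a continuum of types, but need at least as many observed variables as parameters. We use one of them for bounded shocks in Theorem 2, but they cannot give Theorem 1. Le et al. (2026) show that an excess of parameters destroys identification for many mixture kernels, through differential or shift relations. Our model has a shift relation too, but it connects admissible types only to the boundary $\psi=0$.

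Several ingredients of the proof are borrowed. The leading term of the expansion is the asymptotic propensity to consume, studied by Ma and Toda (2021). The second-order term contains the prudence coefficient $\gamma(1+\psi)$ of Kimball and Weil (2009). We parametrize the policy by savings, as in Carroll (2006). The linear behavior of rapidly divergent series is due to Bender (1975) and is developed by Borinsky (2018). Our Lemma 2 is a version of Bender's argument.

**Structure of the Paper.** Section 2 sets out the model. Section 3 states the identification results and the steps that lead to them. Section 4 gives a consistent estimator, and Section 5 concludes. All proofs are in the Appendix.

## 2 The structural model

### 2.1 Basic definitions and assumptions

A consumer is observed at age $0$, works until age $L$ and lives until age $T$, where $2\le L\le T<\infty$. Permanent income follows $P_s=P_{s-1}N_s$, and income is $P_s\xi_s$. The horizons and the gross interest rate $R>0$ are known.

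We measure all quantities in units of current permanent income, which is observed. A consumer with cash on hand $x$ consumes $c$ and saves $a=x-c\ge0$. Cash on hand in the next period is $Ra/N_{s+1}+\xi_{s+1}$. The consumer's type is $\theta=(\beta,\gamma,\psi,\sigma)\in(0,\infty)^4$, where $\sigma$ indexes beliefs about income risk.

**Assumption 1.** *Preferences are those of Epstein and Zin (1989). The terminal value is $v_T(x)=c_T(x)=x$. For $s<T$,*

$$m_s(a)=\Big(\mathbb E\big[\big(N_{s+1}\,v_{s+1}(Ra/N_{s+1}+\xi_{s+1})\big)^{1-\gamma}\big]\Big)^{\frac1{1-\gamma}},$$

$$v_s(x)=\max_{0<c\le x}\Big((1-b_s)c^{1-1/\psi}+b_s\,m_s(x-c)^{1-1/\psi}\Big)^{\frac1{1-1/\psi}},$$

*where $(1-b_s)^{-1}=\sum_{i=0}^{T-s}\beta^i$. The means are geometric when $\gamma=1$ or $\psi=1$. The maximizer is denoted by $c_s(x,\theta)$.*

The case $\psi=1/\gamma$ is time-separable CRRA utility with discount factor $\beta$.

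**Assumption 2.** *The consumer regards $N_1,\xi_1,\dots,N_T,\xi_T$ as independent and lognormal, possibly degenerate. Their means are known and do not depend on $\theta$. Their log-variances are $\sigma^2\nu_s$ and $\sigma^2\zeta_s$, respectively, where the known constants $\nu_s,\zeta_s\ge0$ satisfy*

*(i) $\nu_s>0$ for $s\le L$, and $\nu_s=\zeta_s=0$ for $s>L$;*

*(ii) $\zeta_s<\nu_{s+1}+\dots+\nu_L+\zeta_L$ for $1\le s<L$.*

Condition (ii) says that, among working ages, log income is most uncertain at $L$. It holds whenever the transitory variance is constant over working life.

**Assumption 3.** *We observe $(C,X,W)$, where $C=c_0(X,\theta)+\varepsilon$. Conditional on $W$:*

*(i) $X$, $\theta$ and $\varepsilon$ are mutually independent;*

*(ii) the unknown law $P_\varepsilon$ of $\varepsilon$ has finite moments of all orders;*

*(iii) the unknown law $\mu$ of $\theta$ is supported in a compact set $\Theta\subset(0,\infty)^4$, and $\sigma$ takes finitely many values under $\mu$.*

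As in HNS, $W$ may be correlated with $\theta$ in any way. We fix a value of $W$ and suppress it. The law $\mu$ may have a density, atoms or singular parts in $(\beta,\gamma,\psi)$. The number of values of $\sigma$, and the values themselves, are unknown.

**Assumption 4.** *The support of $X$ is unbounded, or it has an accumulation point $x_0>0$ with $c_0(x_0,\theta)<x_0$ for all $\theta\in\Theta$.*

The following lemma collects the properties of the solution that we need.

**Lemma 1.** *Let Assumption 1 hold, with independent shocks that have finite moments of all positive and negative orders. Then $v_s$ on $(0,\infty)$ and $m_s$ on $[0,\infty)$ are positive and concave, with positive derivatives. These functions and their derivatives are jointly continuous in their argument and the parameters. Put*

$$\chi_s(a)=m_s(a)\Big(\frac{b_s}{1-b_s}\,m_s'(a)\Big)^{-\psi}. \tag{2.1}$$

*If $x\le\chi_s(0)$, then $c_s=x$. Otherwise $c_s=\chi_s(a)$, where $a+\chi_s(a)=x$. In both cases*

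$$c_s=v_s\,\big(v_s'/(1-b_s)\big)^{-\psi}. \tag{2.2}$$

*Under Assumption 2, each moment $\int c_0(x,\theta)^k\,d\mu$ is real analytic on $x>\max_\Theta\chi_0(0)$.*

### 2.2 Examples

Let $A_0$ denote assets, including interest, carried into age $0$. They reflect past choices and so depend on $\theta$.

**Example 1** (Transitory shocks)**.** *Take $W=A_0/P_0$, so that $X=W+\xi_0$. Suppose the current shock $\xi_0$ is nondegenerate, lognormal and independent of the type and the past. Then $X$ is independent of $\theta$ given $W$, and Assumption 4 holds.*

**Example 2** (Random walk)**.** *Let $\xi_s\equiv1$, so that permanent income is income itself, and take $W=A_0/P_{-1}$. Then $X=1+W/N_0$. The same conclusions hold for $W>0$, with $N_0$ as the exogenous shock. This is the exclusion restriction in Example 2 of HNS.*

## 3 Identification of the distribution of preferences

### 3.1 The main result

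We call $\mu$ *identified* if any two admissible pairs $(\mu,P_\varepsilon)$ and $(\tilde\mu,\tilde P_\varepsilon)$ that generate the same law of $(C,X)$ satisfy $\mu=\tilde\mu$.

**Theorem 1.** *Under Assumptions 1–4, the joint distribution $\mu$ of $(\beta,\gamma,\psi,\sigma)$ is identified.*

Restricting $\mu$ to $\{\gamma\psi=1\}$ answers the CRRA question of HNS. The theorem also identifies the share of consumers with $\gamma\psi>1$, who prefer early resolution of uncertainty.

**Remark 1.** Income risk cannot be dispensed with. Without it, optimality reduces to $C_{s+1}\ge(\beta R)^\psi C_s$, with equality when saving is positive, so behavior depends on preferences only through $(\beta R)^\psi$. A condition like Assumption 4 is also needed, because two types that are constrained on the whole support of $X$ both consume $X$.

### 3.2 The consumption function at high wealth

Define

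$$g=(\beta R)^\psi,\qquad \kappa_s=\Big(\sum_{i=0}^{T-s}(g/R)^i\Big)^{-1},\qquad h_s=\frac{\mathbb E[N_{s+1}(\xi_{s+1}+h_{s+1})]}{R},\quad h_T=0 .$$

From now on we use $g$ in place of $\beta$ as a coordinate. Note that $g\mapsto\kappa_0$ is an analytic diffeomorphism from $(0,\infty)$ onto $(0,1)$. Let

$$\Phi(y)=\frac{1-y^{1-\gamma}}{1-\gamma},\qquad G_n=\frac{\Gamma(n+\gamma-1)}{\Gamma(\gamma)\,n!},$$

with $\Phi=-\log$ if $\gamma=1$. Then $\Phi(1-z)=\sum_{n\ge1}G_nz^n$.

We define formal series $u_s=\sum_{n\ge1}u_{s,n}t^n$ and $f_s=\sum_{n\ge1}f_{s,n}z^n$, where $t$ stands for $-1/x$ and $z$ for $-1/a$. Start from $u_T=0$ and $K_T=1$. The *expectation step*, with $(N,\xi)=(N_{s+1},\xi_{s+1})$, is

$$f_{s,n}=\frac{\mathbb E[N^n]}{R^n}\bigg(G_n\mathbb E[\xi^n]+\sum_{j=0}^{n-1}\binom{n+\gamma-2}{j}\mathbb E[\xi^j]\,u_{s+1,n-j}\bigg). \tag{3.1}$$

For the *optimization step*, write $\kappa=\kappa_s$ and define series in $z$ by

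$$\begin{gathered}M=\Phi^{-1}(f_s),\qquad e^{\delta}=M-zM',\qquad B=1-\kappa+\kappa Me^{-\psi\delta},\\ D=e^{(1-\psi)\omega}=1-\kappa+\kappa e^{(1-\psi)\delta},\end{gathered} \tag{3.2}$$

with $\omega=\kappa\delta$ if $\psi=1$. Then set

$$K_s=\frac{Me^{-\psi\omega}}{B},\qquad u_s=\Phi(K_s),\qquad\text{where } z=\tau B(z),\quad \tau=\frac t{1-\kappa}. \tag{3.3}$$

Finally, put

$$\varphi=\kappa_0K_0\,(K_0-tK_0')^{-\psi}. \tag{3.4}$$

These definitions also make sense at $\psi=0$. We write $[t^n]$ for the coefficient of $t^n$. Let $\mathcal R$ be the ring of formal series in $t$ and $\psi t^2$ (or in $z$ and $\psi z^2$), with coefficients continuous in the other parameters. The $j$th coefficient of an element of $\mathcal R$ is thus a polynomial in $\psi$ of degree at most $j/2$.

**Proposition 1.** *Under the hypotheses of the first sentence of Lemma 1:*

*(i) As $x\to\infty$, $c_0(x,\theta)/x$ has the asymptotic expansion $\varphi(-1/x)$, uniformly on compact parameter sets.*

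*(ii) $f_s\in h_sz+z^2\mathcal R$, $u_s\in h_st+t^2\mathcal R$ and $\varphi\in\mathcal R$. Moreover,*

$$\varphi=\kappa_0\big(1-h_0t-\tfrac12\gamma(1+\psi)\mathcal V_0\,t^2+\cdots\big), \tag{3.5}$$

*where $\mathcal V_0$ depends on preferences only through $g$, and is positive if some shock is nondegenerate.*

*(iii) The series $\varphi$ is the same at $(g,\gamma,1/\gamma)$ and at $(g,\gamma+1,0)$.*

The next proposition removes the measurement error and turns the data into conditions on $\varphi$. For smooth $H$, the series $H(\varphi)$ is defined by Taylor expansion at $\kappa_0$.

**Proposition 2.** *Let two pairs satisfying Assumptions 1–4 generate the same law of $(C,X)$. Then their error laws have the same moments, and $\Delta=\mu-\tilde\mu$ satisfies*

$$\int[t^n]H(\varphi)\,d\Delta=0\qquad\text{for all } n\ge0 \text{ and all } H\in C^\infty(0,1). \tag{3.6}$$

### 3.3 The late coefficients

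We use (3.6) as $n\to\infty$, with $H$ depending on $n$. Fix $\sigma$ and put

$$\Sigma_s=\sigma^2(\nu_{s+1}+\dots+\nu_L+\zeta_L),\qquad \lambda=\Sigma_{L-1}.$$

Thus $\Sigma_s>\lambda>0$ for $s\le L-2$. All estimates below are uniform on compact subsets of $\{g>0,\gamma>0,\psi\ge0\}$.

A *Gamma sum* is a finite sum

$$q(n)=\sum_{i\in\mathbb Z}r_i(g,\gamma)\frac{\Gamma(n+\gamma+i)}{n!}$$

with continuous $r_i$, considered for large $n$. It is *regular* if the coefficient with the largest index vanishes nowhere. For example, $G_n$ is regular.

Since $n\Gamma(n+y)=\Gamma(n+y+1)-y\Gamma(n+y)$, Gamma sums are stable under multiplication by polynomials in $n$, and hence under shifts $n\mapsto n-j$ with $j\ge0$. Shifts preserve regularity. So does multiplication by a polynomial whose leading coefficient vanishes nowhere.

**Definition 1.** *A sequence $y_n$ is of class $(\varrho,\Sigma)$ if*

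$$\varrho^{-n}e^{-\Sigma n^2/2}\,y_n\sim\sum_{\alpha}e^{-\alpha n}\sum_{0\le d\le\alpha/(2\lambda)}\psi^d\,q_{\alpha,d}(n). \tag{3.7}$$

*Here the $q_{\alpha,d}$ are Gamma sums, $\alpha$ runs over a subset of $[0,\infty)$ with finitely many points in each bounded interval, and keeping the terms with $\alpha\le\bar\alpha$ leaves an error $O(e^{-\bar\alpha n})$ for every $\bar\alpha\ge0$. The* slack *of a term is $\alpha-2\lambda d$. The terms $q_k=q_{2k\lambda,k}$, $k\ge0$, which have zero slack, are called* extremal.

**Proposition 3.** *Under Assumptions 1 and 2, for each $s\le L-1$ the sequence $u_{s,n}$ is of class $(\varrho_s,\Sigma_s)$, where $\varrho_s$ is a positive analytic function of $g$ alone. Every extremal term $q_k$, $k\ge0$, is regular.*

Each power of $\psi$ therefore enters for the first time at its own exponential scale, with a coefficient that does not degenerate. This makes (3.6) a triangular system for the moments of $\psi$ given $(g,\gamma)$. The system leaves one measure undetermined, and Proposition 1(iii) accounts for it exactly.

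### 3.4 Identification with bounded shocks

Theorem 1 uses the lognormal tail. The CRRA conclusion does not depend on unbounded shocks, and it holds for the discretized shocks used in computation.

**Theorem 2.** *Let Assumptions 1 and 3 hold with $\psi=1/\gamma$ and $\theta=(\beta,\gamma)$. Suppose the shocks are independent, have known laws with compact support in $(0,\infty)$, and are not all degenerate. There is a number $\bar x$, depending on the model and on $\Theta$, such that the distribution of $(\beta,\gamma)$ is identified whenever the support of $X$ is unbounded or has an accumulation point above $\bar x$.*

## 4 Estimation

Let $(C_i,X_i)$, $i\le n$, be an i.i.d. sample for the given value of $W$. Suppose that $\sigma$ takes finitely many values on $\Theta$, and that $P_\varepsilon$ belongs to a known weakly compact family $\mathcal E$ of laws with finite moments. Let $(\hat\mu,\hat P_\varepsilon)$ minimize

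$$\int_{\mathbb R^2}\bigg|\frac1n\sum_{i=1}^ne^{\mathrm iy_2X_i}\Big(e^{\mathrm iy_1C_i}-\iint e^{\mathrm iy_1(c_0(X_i,\theta)+\varepsilon)}\,d\mu\,dP_\varepsilon\Big)\bigg|^2e^{-|y|^2}dy$$

over probability measures $\mu$ on $\Theta$ and $P_\varepsilon\in\mathcal E$.

**Corollary 1.** *Under these conditions and Assumptions 1–4, $\hat\mu$ converges weakly in probability to the true distribution.*

We prove no rate. The proof of Theorem 1 relies on exponentially small corrections to a divergent series, and we expect the inverse problem to be very severely ill-posed. See Escanciano (2020) on irregular identification in models with unobserved heterogeneity.

## 5 Conclusion

Under Assumptions 1–4, precautionary saving separates patience, risk aversion and intertemporal substitution at the level of their joint distribution. Panels, interest rate variation and parametric restrictions on that distribution may improve precision greatly, but they are not needed for uniqueness. Our argument does not cover an infinite horizon, heterogeneous returns, or a continuum of beliefs $\sigma$.

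## A Appendix: Proofs

Throughout, $\mathsf C$ denotes a constant that is uniform on compact parameter sets and may change from line to line.

### A.1 Proof of Lemma 1

We use backward induction. A positive, increasing, concave function $v$ satisfies

$$v(1)\min(x,1)\le v(x)\le v(1)\max(x,1),\qquad v'(x)\le v(x)/x. \tag{A.1}$$

By these bounds and dominated convergence, $m_s$ and

$$m_s'=Rm_s^\gamma\,\mathbb E[(Nv_{s+1})^{-\gamma}v_{s+1}']$$

are positive, finite and jointly continuous for $a\ge0$. Power means with exponent below one are increasing and concave, so $m_s$ and $v_s$ are concave.

The first-order condition is $c\le\chi_s(a)$, with equality if $a>0$. Since $\chi_s$ is positive, continuous and increasing, this gives the stated policy. The envelope theorem for concave problems gives $v_s'=(1-b_s)(v_s/c_s)^{1/\psi}$. This is (2.2), and it completes the induction.

For the last claim, write $\Phi(m_0(a)/a)=\mathbb E\,\Psi(\log N_1-\log a)$, where

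$$\Psi(w)=\mathbb E\,\Phi\big(e^wv_1(Re^{-w}+\xi_1)\big).$$

By (A.1), $|\Psi(w)|\le\mathsf Ce^{\mathsf C|w|}$. Its convolution with a Gaussian density is therefore entire, and continuous in $\theta$. Hence $\chi_0$ extends holomorphically and boundedly to a neighborhood of each compact subinterval of $(0,\infty)$, uniformly in $\theta\in\Theta$.

Since $(a+\chi_0(a))'\ge1$, the inverse function theorem gives the same property for $c_0$ on $x>\max_\Theta\chi_0(0)$. Integration against $\mu$ preserves it. ∎

### A.2 Proof of Proposition 1

*(i)* An expansion to all orders of a concave function in descending powers of $x$ may be differentiated term by term. Indeed, if a truncation has error $O(x^{-2J})$, the two difference quotients with step $x^{-J}$ determine the derivative up to $O(x^{-J})$.

We show by induction that $v_s(x)/(\bar v_sx)\sim K_s$ for some $\bar v_s>0$, and that $c_s/x\to\kappa_s$. Put $y=1-zN\xi/R$. The next period's value of $t$ is $zN/(Ry)$. Reading $u_{s+1}$ as the function $\Phi(v_{s+1}/(\bar v_{s+1}x))$, Assumption 1 gives

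$$\Phi\Big(\frac{m_s(a)}{R\bar v_{s+1}a}\Big)=\mathbb E\Big[\Phi(y)+y^{1-\gamma}u_{s+1}\Big(\frac{zN}{Ry}\Big)\Big]. \tag{A.2}$$

On the event $N(1+\xi)\le\sqrt a$, expand the integrand to order $J$. The remainder is at most $\mathsf C(N(1+\xi)/a)^{J+1}$. The complement has probability smaller than any power of $1/a$. By (A.1), the integrand has a second moment of polynomial growth in $a$, as does its truncation, so the complement is negligible. The binomial series now gives (3.1). Hence

$$m_s\sim R\bar v_{s+1}aM,\qquad m_s'\sim R\bar v_{s+1}e^\delta .$$

By (2.1), $\chi_s\sim k\,aMe^{-\psi\delta}$ with $k=(R\bar v_{s+1})^{1-\psi}(b_s/(1-b_s))^{-\psi}$. Equation (2.2) gives $\bar v_{s+1}^{1-\psi}=\kappa_{s+1}(1-b_{s+1})^{-\psi}$, and $b_s/(1-b_s)=\beta/(1-b_{s+1})$. Therefore

$$k=R\kappa_{s+1}/g=\kappa/(1-\kappa).$$

It follows that $x=a+\chi_s\sim aB/(1-\kappa)$, which is the relation $z=\tau B$.

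For $\psi\ne1$, the first-order condition gives

$$(v_s/m_s)^{1-1/\psi}=b_s(1+m_s'\chi_s/m_s)\sim b_sD/(1-\kappa).$$

Thus $v_s/m_s$ is asymptotic to a constant times $e^{-\psi\omega}$. For $\psi=1$ the same follows from $v_s/m_s=(\chi_s/m_s)^\kappa$. Asymptotic power series can be composed and inverted, so we obtain (3.3). Finally, (2.2) gives (3.4).

*(ii)* The expectation step preserves the stated form. Suppose $f_s\in h_sz+z^2\mathcal R$. Then $M\in1-h_sz+z^2\mathcal R$ and $\delta\in z^2\mathcal R$. So $\psi\delta$ belongs to $\mathcal R$ and has no constant term. Since $\omega$ is $\delta$ times a power series in $(1-\psi)\delta$, we get $\omega\in z^2\mathcal R$. Also $B\in\mathcal R$.

Solving $z=\tau B(z)$ by iteration gives $z\in\tau\mathcal R$, and this substitution preserves $\mathcal R$. Now $K_s=e^{-\omega}MD/B$, that is,

$$K_s=e^{-\omega}\bigg(1+\frac{(1-\kappa)(M-1)+\kappa Me^{-\psi\delta}(e^\delta-1)}{B}\bigg). \tag{A.3}$$

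Because $z/B=\tau$, this lies in $1-h_st+t^2\mathcal R$. The claims about $u_s$ and $\varphi\in\mathcal R$ follow.

Write $M_2$ and $\delta_2$ for the coefficients of $z^2$. Then $\delta_2=-M_2$, and (A.3) gives $[t^2]K_s=M_2/(1-\kappa)$. Define $\mathcal V_s$ by $[t^2]K_s=-\gamma\mathcal V_s/2$. Equation (3.1) with $n=2$ yields

$$\mathcal V_s=\frac{\operatorname{Var}[N(\xi+h_{s+1})]+\mathbb E[N^2]\,\mathcal V_{s+1}}{R^2(1-\kappa_s)},\qquad \mathcal V_T=0. \tag{A.4}$$

Together with (3.4), this proves (3.5) and the claims about $\mathcal V_0$.

*(iii)* If $\psi=1/\gamma$, then (2.1), (2.2) and the formula for $m_s'$ give the Euler equation

$$\chi_s=g^{-1}\big(\mathbb E[(Nc_{s+1})^{-\gamma}]\big)^{-1/\gamma}.$$

Put $\tilde K_s=c_s/(\kappa_sx)$ and $\tilde M=\chi_s/(ka)$. The Euler equation says that $\tilde M$ is obtained from $\tilde K_{s+1}$ by (A.2), with $\gamma+1$ in place of $\gamma$. The remainder estimate still applies, since $c_{s+1}/x$ is bounded away from zero and infinity.

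The budget identity gives $z=\tau B$ and $\tilde K_s=\tilde M/B$, with $B=1-\kappa+\kappa\tilde M$. This is (3.2)–(3.3) at $\psi=0$. So $c_0/x$ also has the expansion $\varphi$ evaluated at $(g,\gamma+1,0)$. Asymptotic expansions are unique, which proves the claim. ∎

### A.3 Proof of Proposition 2

For a polynomial $H$, the two pairs give the same value of $\mathbb E[H(C/x)\mid X=x]$ on the support of $X$, by continuity. By Assumption 4 and Lemma 1, these two functions agree along a sequence $x\to\infty$. Their asymptotic expansions therefore agree.

The coefficient of $t^k$ in the expansion is

$$\int\mathbb E_\varepsilon[t^k]H(\varphi-t\varepsilon)\,d\mu=\sum_{i\le k}\int H^{(i)}(\kappa_0)\,e_{k,i}(\theta)\,d\mu,$$

where the $e_{k,i}$ are bounded and $e_{k,k}=(-1)^k\,\mathbb E_\varepsilon(\kappa_0h_0+\varepsilon)^k/k!$. By polynomial approximation in $C^k$, equality of these coefficients extends to all smooth $H$.

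Taking $k=0$ shows that $\kappa_0$ has the same law under both pairs. Suppose the error moments agree below order $k$. Take $H(\kappa)=e^{w\kappa}$, divide by $w^k\int e^{w\kappa_0}d\mu$, and let $w\to\infty$. The terms with $i<k$ vanish in the limit. Since $h_0$ is common to all types, the difference of the terms with $i=k$ is $(-1)^k/k!$ times the difference of the $k$th error moments. So these agree too.

The binomial formula now shows, by induction on $k$, that $\int\varphi^k\,d\Delta=0$ as a formal series. This is (3.6) for polynomials. Approximation in $C^n$ gives the general case. ∎

### A.4 Proof of Proposition 3

We need two lemmas. Write $\vartheta=t\,d/dt$.

**Lemma 2.** *Let $y=\sum_{n\ge1}y_nt^n$ satisfy $|y_n|\le\mathsf Cn^{\mathsf C}\varrho^ne^{\Sigma n^2/2}$, with $\Sigma>0$. Let $F_n$ be holomorphic and bounded by $\mathsf C$ on the polydisc of radius $1/(\mathsf Cn)$ about $0\in\mathbb C^3$. Regard $p_n=[t^n]F_n(y,\vartheta y,\vartheta^2y)$ as a polynomial in $y_1,\dots,y_n$. Then $p_n$ satisfies a bound of the same form as $y_n$, and for every $J\ge0$,*

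$$p_n=\sum_{j=0}^Jy_{n-j}\frac{\partial p_n}{\partial y_{n-j}}+O\big(\varrho^ne^{\Sigma n^2/2-\Sigma Jn/2}\big).$$

*Proof.* By Cauchy's estimates, $p_n$ is a sum of terms $y_{n_1}\cdots y_{n_k}$ over compositions $n_1+\dots+n_k=n$, with coefficients bounded by $(\mathsf Cn)^{\mathsf Ck}$.

Suppose the largest part is $n-j$. Then $k\le j+1$ and $\sum n_i^2\le n(n-j)$. There are at most $(n+1)^{j+1}$ such compositions, so their total contribution is at most

$$(\mathsf Cn)^{\mathsf C(j+1)}\varrho^ne^{\Sigma n^2/2-\Sigma jn/2}.$$

For large $n$ these bounds decrease geometrically in $j$. Summing over all $j$ gives the bound on $p_n$, and summing over $j>J$ gives the error term.

If $j\le J<n/2$, a monomial that contains $y_{n-j}$ contains it once, as its largest part. These monomials sum to $y_{n-j}\,\partial p_n/\partial y_{n-j}$. ∎

**Lemma 3.** *In the optimization step, regard $u_{s,n}$ as a polynomial in the coefficients of $f_s$. For $0\le j<n$,*

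$$\frac{\partial u_{s,n}}{\partial f_{s,n-j}}=(1-\kappa)^{1-n}\pi_j(n,\psi),\qquad \pi_j=[\tau^j]\,e^{(\gamma\psi-1)\omega}B^{\,n-j+\gamma-1}.$$

*Evaluated at the series $f_s$ of Section 3.2, $\pi_j$ is a polynomial in $n$ and $\psi$ of degree at most $j/2$ in $\psi$, and $\pi_0=1$.*

*Proof.* This is the envelope theorem, which we check for formal series. From (3.2),

$$d\omega=\kappa e^{(1-\psi)\delta}\,d\delta/D,\qquad dB=\kappa e^{-\psi\delta}(dM-\psi M\,d\delta).$$

Since $BK_s=Me^{-\psi\omega}$, it follows that

$$d(BK_s)=e^{-\omega}\big[(1-\kappa)\,dM+e^\delta dB\big].$$

Vary $f_{s,i}$ with $\tau$ fixed. Then $dz/z=dB/B$, so

$$dM=-M^\gamma z^i\,df_{s,i}+(M-e^\delta)\,dB/B.$$

The identity $(1-\kappa)(M-e^\delta)+e^\delta B=MD=e^\omega BK_s$ shows that all terms in $dB$ cancel from $B\,dK_s$. We are left with

$$B\,dK_s=-(1-\kappa)e^{-\omega}M^\gamma z^i\,df_{s,i}.$$

Now use $du_s=-K_s^{-\gamma}dK_s$ and $z^i=\tau^iB^i$, and extract the coefficient of $t^n$. The degree bound holds because $B$ and $e^{(\gamma\psi-1)\omega}$ belong to $\mathcal R$ and have constant term one. ∎

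We now prove the proposition by backward induction.

*Step 1: the last risky period.* If $K_{s+1}=1-h_{s+1}t$, then (A.2) gives $f_s=\mathbb E\,\Phi\big(1-zN(\xi+h_{s+1})/R\big)$ coefficient by coefficient. If the shocks are degenerate, then $M=1-h_sz$ and $\delta=\omega=0$, and (A.3) gives $K_s=1-h_st$. Hence $K_L=1-h_Lt$ and

$$f_{L-1,n}=G_n\,\mathbb E[S^n],\qquad S=N_L(\xi_L+h_L)/R .$$

A lognormal variable $Y$ with log-variance $v$ has $\mathbb EY^n=(\mathbb EY)^ne^{vn(n-1)/2}$. If $\zeta_L=0$, this gives $\mathbb ES^n$ exactly.

If $\zeta_L>0$, expand $(\xi_L+h_L)^n$ by the binomial formula. The ratio $\mathbb E\xi_L^{n-j}/\mathbb E\xi_L^n$ equals $e^{-\sigma^2\zeta_Ljn}$ times a factor independent of $n$, and it is at most $\mathsf C^je^{-\sigma^2\zeta_Ljn/2}$ for $j\le n$.

In both cases $f_{L-1,n}$ is of class $(\varrho,\lambda)$ with $\varrho$ constant. No term involves $\psi$, and the only term of zero slack is $q_{0,0}=G_n$.

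*Step 2: optimization.* Suppose $f_{s,n}$ is of class $(\varrho,\Sigma_s)$. Both $B$ and $U=\Phi(Me^{-\psi\omega}/B)$ are analytic functions of $(f_s,zf_s')$ near the origin, and $B(0,0)=1$. Lagrange inversion gives

$$(1-\kappa)^nu_{s,n}=\frac1n\,[z^n]\,zU'(z)B(z)^n .$$

Since $B^n$ is bounded on a polydisc of radius $1/(\mathsf Cn)$, Lemma 2 applies. With Lemma 3 it gives, to any exponential order,

$$u_{s,n}\sim(1-\kappa)^{1-n}\sum_{j\ge0}\pi_j(n,\psi)\,f_{s,n-j}. \tag{A.5}$$

Replacing $n$ by $n-j$ in the expansion of $f_{s,n}$ raises each exponent $\alpha$ by $j\Sigma_s$. It also shifts each Gamma sum and multiplies it by a positive factor. Multiplication by $\pi_j$ raises the degree in $\psi$ by at most $j/2$. The slack therefore rises by at least $j(\Sigma_s-\lambda)\ge0$, and $u_{s,n}$ is of class $(\varrho/(1-\kappa_s),\Sigma_s)$.

If $s\le L-2$, only $j=0$ contributes terms of zero slack. The extremal terms are multiplied by $1-\kappa_s$.

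If $s=L-1$, the extremal term $q_k$ comes only from $j=2k$ and the leading term of $f_{L-1}$. It is a positive multiple of

$$G_{n-2k}\,[\psi^k]\pi_{2k}(n,\psi).$$

To compute the last factor, regard elements of $\mathcal R$ as series in two variables $\tau$ and $w=\psi\tau^2$, and set $\tau=0$. Then

$$B=1-\kappa\delta_2w+O(w^2),\qquad e^{(\gamma\psi-1)\omega}=1+O(w).$$

So $[\psi^k]\pi_{2k}$ is a polynomial in $n$ of degree $k$, with leading coefficient $(-\kappa\delta_2)^k/k!$. By (A.4), $\delta_2=\gamma\operatorname{Var}(S)/2>0$. Hence $q_k$ is regular.

*Step 3: expectation.* Let $s\le L-2$, and suppose $u_{s+1,n}$ is of class $(\varrho,\Sigma)$ with $\Sigma=\Sigma_{s+1}$. Put $\zeta=\sigma^2\zeta_{s+1}$, so that $\zeta<\Sigma$ by Assumption 2(ii). For $0\le j\le n$,

$$\Sigma(n-j)^2+\zeta j^2\le\Sigma n^2-(\Sigma-\zeta)jn.$$

Count $G_n\mathbb E[\xi^n]$ as the term $j=n$ in the parenthesis of (3.1). The $j$th term is then at most

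$$(\mathsf Cn)^{\mathsf C(j+1)}\varrho^ne^{\Sigma n^2/2-(\Sigma-\zeta)jn/2}.$$

So finitely many terms suffice at each exponential order. A term with $j\ge1$ raises $\alpha$ without raising the degree in $\psi$, and so has positive slack.

The factor $R^{-n}\mathbb E[N^n]$ multiplies $\varrho$ by a constant and changes $\Sigma_{s+1}$ into $\Sigma_s$. Thus $f_{s,n}$ is of class $(\varrho',\Sigma_s)$, with $\varrho'$ a constant multiple of $\varrho$, and has the same extremal terms as $u_{s+1,n}$.

Steps 2 and 3 complete the induction. They show that $\varrho_s$ is a constant times $\prod_{r=s}^{L-1}(1-\kappa_r)^{-1}$. ∎

### A.5 Proof of Theorem 1

The following lemma separates the scales after averaging.

**Lemma 4.** *All measures below are finite, signed and compactly supported.*

*(i) If a measure $\eta$ on $\mathbb R$ satisfies $\int\Gamma(n+y)\,d\eta(y)/n!=O(e^{-\epsilon n})$ for some $\epsilon>0$, then $\eta=0$.*

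*(ii) Let $q$ be a regular Gamma sum and $\eta$ a measure in $(g,\gamma)\in(0,\infty)^2$. Suppose that for each polynomial $\ell$ we have $\int\ell(\kappa_0)q(n)\,d\eta=0$ for all large $n$. Then $\eta=0$.*

*Proof.* (i) After shifting $n$ by an integer and reducing $\epsilon$, we may assume that $\eta$ is supported in $[1,\infty)$. The generating function of the sequence is

$$\Lambda(z)=\int\Gamma(y)(1-z)^{-y}\,d\eta(y),$$

and by hypothesis it extends holomorphically to a neighborhood of $z=1$.

The entire function $\int\Gamma(y)e^{wy}d\eta(y)$ equals $\Lambda(1-e^{-w})$ for real $w>0$. It is therefore bounded on some right half-plane. On the complementary half-plane it is bounded because $y>0$, and it tends to zero as $w\to-\infty$. By Liouville's theorem it vanishes identically, so $\eta=0$.

(ii) Suppose $\eta\ne0$. Let $\gamma^*$ be the largest value of $\gamma$ on its support, and $i^*$ the largest index in $q$. By (i), the images of the measures $\ell(\kappa_0)r_i\,\eta$ under $(g,\gamma)\mapsto\gamma+i$ sum to zero.

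Only the term $i=i^*$ charges the half-line $(\gamma^*+i^*-1,\infty)$. As $\ell$ is arbitrary and $\kappa_0$ is one-to-one in $g$, it follows that $r_{i^*}\eta=0$ on $\{\gamma>\gamma^*-1\}$. Since $r_{i^*}$ vanishes nowhere, this contradicts the choice of $\gamma^*$. ∎

Let $\Delta$ be as in Proposition 2, and suppose $\Delta\ne0$. Let $\sigma$ be the largest of the finitely many values at which the restriction of $\Delta$ is nonzero. Call this restriction $\Delta^\sigma$, and view it as a measure in $(g,\gamma,\psi)$. The quantities $\lambda$, $\Sigma_0$, $\varrho_0$ and the extremal terms $q_k$ of $u_{0,n}$ refer to this $\sigma$.

*Step 1: test functions.* Regard $\varrho_0$ as an analytic function of $\kappa_0\in(0,1)$. For a polynomial $\ell$, choose $H_n$ with $H_n'=\ell\,\varrho_0^{-n}$, and put $p_n=[t^n]H_n(\varphi)$. By Proposition 2, $\int p_n\,d\Delta=0$.

By (3.4), $\varphi$ is an analytic function of $(u_0,\vartheta u_0)$. The function $\varrho_0(\kappa_0)^n\big(H_n(\varphi)-H_n(\kappa_0)\big)$ is bounded on a polydisc of radius $1/(\mathsf Cn)$, so Lemma 2 applies. For smaller values of $\sigma$ it gives $|p_n|\le\mathsf C^ne^{\Sigma'n^2/2}$ with $\Sigma'<\Sigma_0$. Hence

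$$e^{-\Sigma_0n^2/2}\int p_n\,d\Delta^\sigma=O(e^{-\bar\alpha n})\qquad\text{for every }\bar\alpha. \tag{A.6}$$

*Step 2: expansion of $p_n$.* Write $K=K_0$. Differentiating (3.4) gives

$$\frac{\partial p_n}{\partial u_{0,n-j}}=-[t^j]\;\frac{\varphi\,\ell(\varphi)}{\varrho_0(\varphi)^{n}}\bigg(K^{\gamma-1}+\psi\,\frac{(n-j-1)K^\gamma+t(K^\gamma)'}{K-tK'}\bigg).$$

By Proposition 1(ii), this is $\varrho_0(\kappa_0)^{-n}$ times a polynomial in $n$ and $\psi$ of degree at most $1+j/2$ in $\psi$. For $j=0$ the polynomial is $-\kappa_0\ell(\kappa_0)(1+(n-1)\psi)$.

The factor $\varrho_0(\kappa_0)^{-n}$ cancels the geometric factor in Proposition 3. Lemma 2 therefore gives, in the sense of Definition 1,

$$e^{-\Sigma_0n^2/2}p_n\sim\sum_\alpha e^{-\alpha n}\sum_{0\le d\le1+\alpha/(2\lambda)}\psi^dQ_{\alpha,d}(n), \tag{A.7}$$

with Gamma sums $Q_{\alpha,d}$. Since $L\ge2$, we have $\Sigma_0>\lambda$. So only $j=0$ can attain $d=1+\alpha/(2\lambda)$, and

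$$Q_{0,0}=-\kappa_0\ell(\kappa_0)\,q_0,\qquad Q_{2k\lambda,\,k+1}=-\kappa_0\ell(\kappa_0)(n-1)\,q_k. \tag{A.8}$$

*Step 3: removing the first moment of $\psi$.* For a measure $\eta$ in $(g,\gamma,\psi)$, let $\eta_d$ be the $(g,\gamma)$-marginal of $\psi^d\eta$. Let $\Delta'$ and $\Delta''$ be the images of $\gamma\,\Delta^\sigma_1$ under

$$(g,\gamma)\mapsto(g,\gamma,1/\gamma)\qquad\text{and}\qquad(g,\gamma)\mapsto(g,\gamma+1,0),$$

respectively. Put $\eta=\Delta^\sigma-\Delta'+\Delta''$. This measure has compact support in $\{g>0,\gamma>0,\psi\ge0\}$, and $\eta_1=0$ by construction. By Proposition 1(iii), $\int p_n\,d\Delta'=\int p_n\,d\Delta''$. Hence (A.6) also holds for $\eta$.

*Step 4: separating the exponents.* We claim that, for every $\alpha$ and all large $n$,

$$\sum_d\int Q_{\alpha,d}(n)\,d\eta_d=0. \tag{A.9}$$

Argue by induction along the increasing sequence of exponents. If (A.9) holds for all smaller exponents, then (A.6) and (A.7) show that its left side is $O(e^{-\epsilon n})$ for some $\epsilon>0$. That left side is the integral of $\Gamma(n+y)/n!$ against a fixed compactly supported measure in $y$. By Lemma 4(i), this measure is zero.

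*Step 5: induction on the degree.* Take $\alpha=0$ in (A.9). Since $\eta_1=0$, only $Q_{0,0}$ remains. By (A.8), Proposition 3 and Lemma 4(ii), $\eta_0=0$.

Now let $k\ge1$ and suppose $\eta_0=\dots=\eta_k=0$. At $\alpha=2k\lambda$, only $d=k+1$ remains in (A.9). Thus, for every polynomial $\ell$ and all large $n$,

$$\int\ell(\kappa_0)\,\kappa_0\,q_k(n)\,d\eta_{k+1}=0.$$

Since $\kappa_0q_k$ is regular, Lemma 4(ii) gives $\eta_{k+1}=0$.

All the $\eta_d$ therefore vanish, and $\eta=0$ by the Stone–Weierstrass theorem. The restriction of $\eta$ to $\{\psi=0\}$ is $\Delta''$, so $\Delta''=0$. Then $\Delta_1^\sigma=0$ and $\Delta'=0$. We conclude that $\Delta^\sigma=\eta=0$, which contradicts the choice of $\sigma$. ∎

### A.6 Proof of Theorem 2

We use the following planar case of Mazzucchelli et al. (2023, Theorem 1.8).

*Let $O\subset\mathbb R^2$ be open, and let $\Xi(\theta,t)$ be real analytic for $\theta\in O$ and $t$ near $t_0$. Suppose that for these $t$ the map $\theta\mapsto(\Xi,\partial_t\Xi)$ is injective and has an invertible Jacobian. Let $\Delta$ be a compactly supported distribution on $O$ whose image under $\Xi(\cdot,t)$ vanishes for these $t$. If $\Delta$ vanishes on one side of the level curve of $\Xi(\cdot,t_0)$ through $\theta_0$, then it vanishes near $\theta_0$.*

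Work in the coordinates $(g,\gamma)$. Take an open rectangle $O\supset\Theta$ with compact closure in $(0,\infty)^2$. Since the shocks are bounded, (A.2) preserves joint analyticity near $z=0$. The optimization step preserves it by the implicit function theorem.

Hence there is $\bar x$ such that $\varphi$ converges for $|t|<1/\bar x$, is jointly analytic for parameters near $\bar O$, and equals $c_0/x$ for $x>\bar x$. The proof of Proposition 2 now applies unchanged. Because the series converge, it shows that the image of $\Delta$ under $\varphi(t,\cdot)$ vanishes for all small real $t$. The same holds for

$$\Xi=\frac{\varphi}{1-h_0t}=\kappa_0-\tfrac12\kappa_0\mathcal V_0(1+\gamma)\,t^2+O(t^3).$$

As $t\to0$, the map $(\Xi,\partial_t\Xi/t)$ converges in $C^1(\bar O)$ to $(\kappa_0,-\kappa_0\mathcal V_0(1+\gamma))$. The limit is an embedding, because $\kappa_0'(g)<0$ and $\mathcal V_0(g)>0$. Embeddings of $\bar O$ form an open set in $C^1$, so the cited theorem applies at some small $t_0\ne0$.

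Suppose $\Delta\ne0$, and let $\theta_0$ maximize $\Xi(\cdot,t_0)$ on its support. Then $\Delta$ vanishes on one side of the level curve through $\theta_0$, and hence near $\theta_0$. This is a contradiction. ∎

### A.7 Proof of Corollary 1

The pairs $(\mu,P_\varepsilon)$ form a compact metrizable space. For each $y$, the summands in the criterion are bounded and continuous on this space. The uniform law of large numbers and dominated convergence show that the criterion converges uniformly in probability to a continuous limit.

The limit vanishes exactly at the pairs that reproduce the law of $(C,X)$. By Theorem 1, all such pairs have the true $\mu$ as their first component. By compactness, the limit is bounded away from zero when $\mu$ lies outside any given weak neighborhood of the true distribution, which proves the claim. ∎
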